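\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lev}{lev}

\title{Sequential WHOMP: The Price of Assigning Treatments on Arrival}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein Homogeneity Partition (WHOMP) of Xu and Strohmer splits a sample into $c$ subgroups of size $K$ that are close to the whole sample in Wasserstein distance. It needs all covariates in advance, and its authors asked what can be done when subjects must be assigned as they enroll. We show that, for fixed $c$, sequential enrollment costs a factor of order exactly $\log K$ in the worst case. One polynomial-time design, which does not know the covariate distribution, is within $O(\log K)$ of the offline optimum for every distribution on every metric space. No sequential design does better on the unit interval. The lower bound comes from a second result of wider scope. For an arbitrary known covariate distribution, we characterize the variances that sequential designs with bounded accidental bias can attain, up to constants and for all outcome functions at once. Consequently, every offline design with bounded accidental bias has a sequential version whose variance is, up to a constant, at most the sum of the offline variances over dyadic sample sizes.
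\end{abstract}

\tableofcontents

\section{Introduction}

Your trial has been approved, and you know how you would like to split the patients: into groups that each look like a small copy of the whole cohort. Then the first patient walks in. She needs a treatment today, and the last patient will not be diagnosed for another three years. You could flip a coin, or fix some strata and hope that you chose them well. But you were promised a nearly optimal partition. How much of that promise survives if you cannot wait? All but a logarithm.

\subsection{Motivation}

Xu and Strohmer \cite{XS} proposed to judge a partition $Q$ of a sample $X$ by
\[
H(Q):=\sum_{q\in Q}\W_2^2(X_q,X).
\]
Like optimal matching and rerandomization, their method is \emph{offline}: it sees every covariate before it assigns anyone. Clinical trials and A/B tests usually enroll subjects over time, and the first open problem in \cite{XS} is to optimize $H$ in that setting. We therefore ask:
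\begin{itemize}
\item[] \emph{How well can a sample be split if each subject must be assigned, irrevocably, before the next one is seen?}
\end{itemize}
We answer this both for the homogeneity of the subgroups and for the variance of the treatment effect estimator. The sample size is known in advance throughout.
\begin{itemize}
\item \textbf{Sharp price for homogeneity} (Section \ref{S:2}): A distribution-free design achieves $\E H\le C_c\log(2K)\,\E\min_Q H$ for i.i.d.\ covariates, with no assumption on dimension, density or support. The logarithm is necessary.
\item \textbf{Characterization of sequential designs} (Section \ref{S:3}): Up to constants, the best variances available under bounded accidental bias are the quadratic forms $\|f\|^2+\sum_{2^k\le K}2^k\dist(f,E_k)^2$, where $E_k$ is a subspace of leverage at most $2^k$.
\item \textbf{Comparison with other methods} (Section \ref{S:4}): We convert offline designs into sequential ones. We also find the optimal order of the imbalance score of covariate adaptive randomization for feature maps with uniformly bounded eigenfunctions.
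\end{itemize}

\subsection{Related Work}

Sequential balancing goes back to the biased coin \cite{Efron}, stratified permuted blocks \cite{Zelen} and minimization \cite{PS}. Later designs balance a chosen feature map \cite{Ma}, solve a dynamic program for a linear model \cite{Bhat}, or match each arrival against a reservoir of earlier subjects \cite{KK}. Closest to Section \ref{S:2} is the pigeonhole design of Zhao and Zhou \cite{ZZ}. It balances two groups within fixed cells and is judged by the cost of matching one group to the other. It allows adversarial arrivals, which we do not, and its guarantees are worst-case rates on a cube. Ours compare with the optimum for the distribution at hand.

Online vector balancing \cite{ALS,KRR,AdenAli,NTU} and online thinning \cite{DFGR} control discrepancy at all times. For a prescribed terminal time, the optimal $\ell^\infty$ discrepancy has been determined for vectors with independent entries \cite{FJLN,JoLee}, and Lei \cite{Lei} separates the terminal and all-time objectives for two-sample thinning on the line. On the offline side, minimax variance is studied in \cite{Kallus,Cyt}, and the trade-off between balance and accidental bias in \cite{HSSZ}. We know of no earlier sharp competitive ratio for a Wasserstein balance objective over all distributions, and of no constant-factor characterization of sequential variance for arbitrary distributions and outcome classes.

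Several of our tools are borrowed. Ordering a space by a tour through a random sample comes from the a priori traveling salesman problem \cite{ST}, and the tour is Sekanina's \cite{Sek,AB}. Our blocks combine the reservoir of \cite{KK} with a hierarchy of cells, as in dynamic matching \cite{Kanoria}. Lemma \ref{l:relay}(a) is a discrete relative of Peyre's inequality \cite{Peyre}. Steering a sample by tilting its conditional density is taken from \cite{DFGR}, and our way of keeping the tilt bounded adapts the iterated truncation of \cite{LV} to martingales.

\subsection{Preliminaries and Notation}

Let $N=cK$ with $c\ge2$. The covariates $X=(X_1,\dots,X_N)$ lie in a Polish metric space $(\mathcal X,d)$, and we identify $X$ and $X_q=(X_t)_{t\in q}$ with their empirical distributions. Let $\OPT(X)$ be the minimum of $H(Q)$ over partitions into $c$ subgroups of size $K$. Let $T(X)$ be the smallest sum of \emph{squared} edge lengths of a spanning tree of $X$.

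For finitely supported measures of equal mass, $\Cost(\alpha,\beta)$ is the minimum of $\int d^2\,d\pi$ over their couplings. It equals $\W_2^2$ on probability measures. It is homogeneous and subadditive in the pair $(\alpha,\beta)$, and $\sqrt{\Cost}$ is a metric.

When the covariates have law $\mu$, the symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\dist$ refer to $L^2(\mu)$, and $L^2_0$ is the subspace of mean-zero functions. The letter $C$ denotes absolute constants. We use Freedman's inequality \cite{Freedman}: if a martingale $(Z_r)$ starts at $0$, has increments bounded by $b$, and has conditional variances summing to at most $v$, then
\begin{equation}\label{eq:freedman}
\Prob\big(\max_r|Z_r|\ge\theta\big)\le2\exp\big(-\theta^2/(2v+2b\theta)\big).
\end{equation}

Sections \ref{S:2} and \ref{S:3} contain the main theorems, Section \ref{S:4} their consequences, and Section \ref{S:5} the two algorithms behind them. The appendices supply the remaining proofs. No result of \cite{XS} is assumed.

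\section{Sequential WHOMP: Wasserstein Homogeneity on Arrival}\label{S:2}

\subsection{Definition of the design}

\begin{defi}[Sequential Design]
A \emph{design} is a partition $Q=(q_1,\dots,q_c)$ of $[N]$ into subgroups of size $K$, computed from $X$ and an independent random seed. It is \emph{sequential} if the subgroup of subject $t$ depends only on the seed and $X_1,\dots,X_t$. We assume that the law of $Q$ given $X$ is invariant under relabeling the subgroups. A random relabeling achieves this without changing $H$.
\end{defi}

Our design forms $K$ blocks of $c$ subjects as they arrive. Its main component is Merging Blocks (Algorithm \ref{algo:blocks}), which does this for items from a totally ordered set. That procedure starts a separate block for each of its first $M$ items, the \emph{founders}, without comparing them. We can therefore run two copies, and let each learn its order from the founders of the other.

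\begin{defi}[Sequential WHOMP]\label{d:swhomp}
If $K<802$, form blocks of $c$ consecutive subjects and apply Step 4. Otherwise, let $K_1=\lfloor K/2\rfloor$ and $K_2=K-K_1$, and let $M$ be the largest power of two with $401M\le K_1$.
\begin{enumerate}
\item Let $\Phi_1$ be the first $M$ subjects and $\Phi_2$ the next $M$. Stream 1 consists of $\Phi_1$ and the $cK_1-M$ subjects after $\Phi_2$. Stream 2 consists of everyone else.
\item For stream $i$, arrange $\Phi_{3-i}$ along the path $y_1,\dots,y_M$ of Lemma \ref{l:tree}(a). Order the stream by the index of the nearest $y_l$, taking the smallest such index. Subjects with the same index are ordered by independent uniform labels.
\item Run Algorithm \ref{algo:blocks} on stream $i$ to form $K_i$ blocks.
\item Each block draws an independent uniform permutation of $[c]$ when it is opened. Its members receive their subgroups in that order.
\end{enumerate}
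\end{defi}

The design runs in polynomial time and uses only $N$, $c$ and distances between observed covariates. The blocks do not depend on the permutations. Conditionally on the blocks, the trial is thus an ordinary randomized block experiment, and the usual randomization tests are exact.

\subsection{Theoretical guarantees for Sequential WHOMP}

\begin{thm}[Logarithmic Competitive Ratio]\label{th:upper}
Let $Q$ be produced by Sequential WHOMP.
\begin{itemize}
\item[(a)] If an arbitrary data set $X$ arrives in uniformly random order, then
\[
\E H(Q)\le Cc^4\,\frac{\log(2K)}{K}\,T(X).
\]
\item[(b)] If $X_1,\dots,X_N$ are i.i.d.\ from any distribution, then
\[
\E H(Q)\le Cc^4\log(2K)\;\E\OPT(X).
\]
\end{itemize}
\end{thm}

\begin{thm}[The Logarithm Is Necessary]\label{th:lower}
Let the covariates be i.i.d.\ uniform on $[0,1]$. Then $\E\OPT(X)\le12c/K^2$. On the other hand, there are $a_c>0$ and $K_c$ such that for $K\ge K_c$ every sequential design, even one that knows the distribution, has
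\[
\E H(Q)\ge a_c\,\frac{\log K}{K^2}.
\]
\end{thm}

Theorem \ref{th:lower} is proved in Appendix \ref{A:2}, using the results of Sections \ref{S:3} and \ref{S:4}. In the same example, complete randomization loses a factor of order at least $K$.

Theorem \ref{th:upper} rests on three lemmas, also proved in Appendix \ref{A:2}. The first shows that $T$ measures the offline optimum.

\begin{lem}[Spanning Trees and the Offline Optimum]\label{l:tree}\leavevmode
\begin{itemize}
\item[(a)] Every finite data set $S$ has an ordering $y_1,y_2,\dots$, computable in polynomial time, with $\sum_ld(y_l,y_{l+1})^2\le6T(S)$.
\item[(b)] Let $S$ be a uniformly random $M$-subset of a data set $Z$ of size $n>M$, and let $x$ be uniform in $Z\setminus S$. Then $\E T(S)\le12\frac nMT(Z)$ and $\E\,d(x,S)^2\le24\frac{n}{M^2}T(Z)$.
\item[(c)] We have $\OPT(X)\le6c^2T(X)/K$. For i.i.d.\ covariates, $\E T(X)\le192K\,\E\OPT(X)$.
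\end{itemize}
\end{lem}

The second is the online step. In an ordered set, a block \emph{straddles} $r$ if it has a member of rank at most $r$ and a member of rank greater than $r$.

\begin{lem}[Few Blocks Straddle Any Cut]\label{l:blocks}
Let $M$ be a power of two and $401M\le K'\le802M$. If $cK'$ distinct items arrive in uniformly random order, Algorithm \ref{algo:blocks} forms $K'$ blocks of size $c$. For each fixed $r$, the expected number of blocks that straddle $r$ is at most $Cc\log(2K')$.
\end{lem}

The last blocks to be filled are very wide, so transporting mass within blocks would be too expensive. The third lemma moves the imbalance in short hops instead, using other subjects as relays.

\begin{lem}[Relays]\label{l:relay}\leavevmode
\begin{itemize}
\item[(a)] If $0\le\sigma\le\beta$, then $\Cost(\alpha,\beta)\le6\,\Cost(\alpha+\sigma,\beta+\sigma)$.
\item[(b)] Let $\alpha=\sum_la_l\delta_{y_l}$ and $\beta=\sum_lb_l\delta_{y_l}$ have equal mass, let $\sigma=\frac1c\sum_l\delta_{y_l}$, and suppose that $F_l:=\sum_{j\le l}(a_j-b_j)\in\frac1c\mathbb Z$ for all $l$. Then
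\[
\Cost(\alpha+\sigma,\beta+\sigma)\le2c\sum_lF_l^2\,d(y_l,y_{l+1})^2.
\]
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem \ref{th:upper}]
An i.i.d.\ sample arrives in uniformly random order, so (b) follows from (a) and Lemma \ref{l:tree}(c). If $K<802$, then (a) follows from $H\le c\operatorname{diam}(X)^2\le cNT(X)$. Assume $K\ge802$, so that $N/M\le Cc$.

Let $\alpha_{q,i}$ be the counting measure of the covariates in subgroup $q$ and stream $i$. Let $\beta_i$ and $\sigma_i$ put mass $1/c$ on each subject of stream $i$ and of $\Phi_i$, respectively. The founders belong to the sample, so $\sigma_1+\sigma_2\le\beta_1+\beta_2$. Lemma \ref{l:relay}(a) and subadditivity give
\[
K\W_2^2(X_q,X)=\Cost(\alpha_{q,1}+\alpha_{q,2},\beta_1+\beta_2)\le6\sum_{i=1}^2\Cost(\alpha_{q,i}+\sigma_{3-i},\,\beta_i+\sigma_{3-i}).
\]
Fix $i$ and move each subject $t$ of stream $i$ to its nearest $y_l$, at distance $\rho_t$. By the triangle inequality and Lemma \ref{l:relay}(b),
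\begin{equation}\label{eq:split}
\sum_q\Cost(\alpha_{q,i}+\sigma_{3-i},\,\beta_i+\sigma_{3-i})\le6\sum_t\rho_t^2+6c\sum_q\sum_lF_{l,q}^2\,d(y_l,y_{l+1})^2.
\end{equation}
Here $F_{l,q}$ is the sum of $\one\{t\in q\}-1/c$ over the subjects of stream $i$ that were moved to $y_1,\dots,y_l$.

Regard the tie-breaking labels as attached to the data points. Condition on them, and on which point arrives at each time outside stream $i$. This fixes the path and the members of stream $i$, together with their ranks, while their arrival order remains uniform. Thus $F_{l,q}$ is a sum over the ranks up to a fixed $r$. Given the blocks, each block that straddles $r$ contributes an independent centered term of variance at most $1/4$, and the other blocks contribute zero. By Lemma \ref{l:blocks}, the conditional expectation of $F_{l,q}^2$ is at most $Cc\log(2K)$.

Finally, Lemma \ref{l:tree}(a,b) gives $\E\sum_ld(y_l,y_{l+1})^2\le CcT(X)$ and $\E\sum_t\rho_t^2\le Cc^2T(X)$. The expectation of \eqref{eq:split} is therefore at most $Cc^4\log(2K)T(X)$.
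\end{proof}

\section{Characterization of Sequential Designs}\label{S:3}

\subsection{Variance, accidental bias and leverage}

From now on the covariates are i.i.d.\ from a law $\mu$, which the design may use. Put
\[
\zeta_t:=\one\{t\in q_1\}-\frac1c,\qquad V(f):=\E\Big(\sum_{t=1}^N\zeta_tf(X_t)\Big)^2.
\]
Adding a constant to $f$ does not change $V(f)$. This quadratic form determines the precision of the trial. Suppose that the outcome under treatment $a$ is $f_a(X_t)$. Let $\tau$ be the sample average of $f_1-f_2$ and $\hat\tau$ the difference of the two subgroup means. The $c$ subgroup imbalances are exchangeable and sum to zero, so
\[
\E(\hat\tau-\tau)^2=\frac{V(f_1+f_2)+(c-2)\big(V(f_1)+V(f_2)\big)}{(c-1)K^2}.
\]

\begin{defi}[Accidental Bias]
A design has \emph{accidental bias at most $\Gamma$} if, for all $i\in[N]$, $S\subset[N]\setminus\{i\}$ and $g\in L^2(\mu)$,
\[
\E\Big[\Big(\sum_{t\in S}\zeta_tg(X_t)\Big)^2\,\Big|\,X_i\Big]\le\Gamma\,|S|\,\|g\|^2\quad\text{almost surely}.
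\]
\end{defi}

This is implied by Efron's condition $\lambda_{\max}(\operatorname{Cov}(\zeta\mid X))\le\Gamma$ \cite{Efron,HSSZ}. Randomization within blocks of size $c$ satisfies it with $\Gamma=1/c$.

\begin{defi}[Leverage]
The \emph{leverage} of a finite-dimensional subspace $E\subset L^2(\mu)$ is the least $\lev(E)\ge0$ such that $\|f\|_\infty^2\le\lev(E)\|f\|^2$ on $E$. Equivalently, $\lev(E)=\|\sum_i\varphi_i^2\|_\infty$ for an orthonormal basis $(\varphi_i)$ of $E$.
\end{defi}

Always $\dim E\le\lev(E)$. The functions that are constant on each of $m$ cells of equal probability form a subspace of leverage $m$. Subspaces of low leverage thus generalize the balanced clusterings on which WHOMP is built.

\subsection{The attainable variances}

Let $J=\lfloor\log_2K\rfloor$. For a sequence $\mathbf E=(E_0,\dots,E_J)$ of subspaces, not necessarily nested, define
\[
D_{\mathbf E}(f):=\|f\|^2+\sum_{k=0}^J2^k\dist(f,E_k)^2.
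\]
Informally, when $2^k$ subjects remain, they can repair imbalance only in a subspace of size about $2^k$. Imbalance created outside that subspace stays until the end.

\begin{thm}[Characterization of Sequential Designs]\label{th:char}
Let $\mu$ be arbitrary.
\begin{itemize}
\item[(a)] For every sequential design there is $\mathbf E$ with $\dim E_k\le40c^22^k$ such that
\[
V(f)\ge\frac{D_{\mathbf E}(f)}{5c^2}\qquad\text{for all }f\in L^2_0.
\]
If its accidental bias is at most $\Gamma$, then also $\lev(E_k)\le Cc^2(1+\Gamma)2^k$.
\item[(b)] Conversely, let $\Lambda\ge1$ and $\lev(E_k)\le\Lambda2^k$ for all $k$. There is a sequential design with accidental bias at most $C_0c$, where $C_0$ is absolute, such that
\[
V(f)\le C\Lambda\,D_{\mathbf E}(f)\qquad\text{for all }f\in L^2_0.
\]
\end{itemize}
\end{thm}

Each direction needs one lemma. Both are proved in Appendix \ref{A:3}.

\begin{lem}[Every Sequential Design Contains Smoothers]\label{l:smoother}
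For every sequential design there are integral operators $A_0,\dots,A_J$ with
\[
\sum_k2^k\|f-A_kf\|^2\le c^2V(f),\qquad\sup_y\int A_k(x,y)^2\,d\mu(x)\le10c^22^k.
\]
Moreover, $\|f\|^2\le c^2V(f)$ on $L^2_0$. If the accidental bias is at most $\Gamma$, then $\|A_kf\|_\infty\le c\big(1+\sqrt{8\Gamma2^k}\big)\|f\|$.
\end{lem}

\begin{lem}[Guarantee for Tilted Rounds]\label{l:tilt}
Let $\delta=2^{-24}$, and for $0\le j\le J$ let $P_j$ be the orthogonal projection onto a subspace of leverage at most $\delta2^j$. Then Algorithm \ref{algo:tilt} has accidental bias at most $C_0c$, and
\[
V(f)\le6\sum_{j=0}^J2^j\|f-P_jf\|^2\qquad\text{for all }f\in L^2_0.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{th:char}]
(a) Fix $k$ and write $A=A_k$. The operator
\[
B:=I-(I-A)^*(I-A)=A+A^*(I-A)
\]
is compact and self-adjoint. Let $E_k$ be spanned by its eigenvectors with eigenvalue at least $3/4$. Since $I-B\succeq0$,
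\[
\dist(f,E_k)^2\le4\langle f,(I-B)f\rangle=4\|f-Af\|^2.
\]
Lemma \ref{l:smoother} now gives $D_{\mathbf E}\le5c^2V$. For $g\in E_k$ we have $\|g-Ag\|\le\|g\|/2$, and hence $\|Ag\|\ge\|g\|/2$. Therefore $\dim E_k\le4\|A\|_{\mathrm{HS}}^2\le40c^22^k$.

Every $f\in E_k$ equals $Bg$ for some $g\in E_k$ with $\|g\|\le\frac43\|f\|$. If the accidental bias is at most $\Gamma$, Lemma \ref{l:smoother} and Cauchy--Schwarz give
\[
\|f\|_\infty\le\|Ag\|_\infty+\|A^*(g-Ag)\|_\infty\le Cc\sqrt{(1+\Gamma)2^k}\,\|f\|.
\]

(b) Let $s$ be the least integer with $2^s\ge\Lambda/\delta$. Let $P_j$ project onto $E_{j-s}$ for $j\ge s$, and let $P_j=0$ for $j<s$. Lemma \ref{l:tilt} gives $V\le6\cdot2^sD_{\mathbf E}$.
\end{proof}

\begin{coro}[Minimax Variance for Every Outcome Class]
Let $\mathcal F\subset L^2_0$ and $\Gamma\ge C_0c$. Over sequential designs with accidental bias at most $\Gamma$,
\[
\inf_{\mathrm{designs}}\ \sup_{f\in\mathcal F}V(f)\ \asymp\ \inf_{\mathbf E:\ \lev(E_k)\le2^k}\ \sup_{f\in\mathcal F}D_{\mathbf E}(f),
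\]
with constants that depend only on $c$ and $\Gamma$.
\end{coro}

\begin{proof}
Apply Theorem \ref{th:char}. In part (a), shift the indices as in the proof of (b) to obtain $\lev(E_k)\le2^k$. This increases $D_{\mathbf E}$ by a factor of at most $Cc^2(1+\Gamma)$.
\end{proof}

\section{Comparison with Related Partition Methods}\label{S:4}

\subsection{Offline Designs}

\begin{coro}[Offline Designs Can Be Run Sequentially]\label{co:transfer}
For $k=0,\dots,J$, take any design for $c2^k$ subjects with accidental bias at most $\Gamma$, and let $V_k$ be its variance form. There is one sequential design for $N$ subjects such that
\[
V(f)\le C(1+c^2\Gamma)\sum_{k=0}^JV_k(f)\qquad\text{for all }f\in L^2(\mu).
\]
\end{coro}

\begin{proof}
Let $n=c2^k$ and $v=(c-1)/c^2$, so that $\E[\zeta_t^2\mid X]=v$. Define the bounded symmetric kernel
\[
A(x,y):=-\frac1{nv}\sum_{i\ne t}\E[\zeta_i\zeta_t\mid X_i=x,\ X_t=y].
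\]
Then $V_k(f)=nv\langle f,(I-A)f\rangle$, so $I-A\succeq0$. Cauchy--Schwarz, applied conditionally on $X_i$, gives $\|Af\|_\infty\le\sqrt{\Gamma n/v}\,\|f\|$.

Let $E_k$ be spanned by the eigenvectors of $A$ with eigenvalue at least $1/2$. Then $\lev(E_k)\le4\Gamma n/v\le8c^2\Gamma2^k$ and $2^k\dist(f,E_k)^2\le4V_k(f)$. Also, $V_0(f)=(1-1/c)\|f\|^2$ on $L^2_0$. Now apply Theorem \ref{th:char}(b).
\end{proof}

The corollary covers WHOMP Random \cite{XS} and every matched-pair design. Only a constant is lost when $V_k(f)$ grows geometrically in $k$. The sum cannot in general be replaced by its largest term. On $[0,1]$, blocks of consecutive order statistics have $V_k(\one_{[0,s]})\le1/4$ for all $k$ and $s$, whereas \eqref{eq:logK} below forces a logarithm on every sequential design.

\subsection{Covariate Adaptive Randomization}

Covariate adaptive randomization \cite{Ma} tries to keep $\sum_t\zeta_t\Psi(X_t)$ small, for a square-integrable feature map $\Psi$ with values in a Hilbert space. Write its principal component expansion as $\Psi-\E\Psi=\sum_i\sqrt{\lambda_i}\,\varphi_i\,e_i$. The expected squared norm of the imbalance is then $\sum_i\lambda_iV(\varphi_i)$.

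\begin{coro}[Optimal Imbalance Score]\label{co:spectral}
Let $\varphi_1,\varphi_2,\dots$ be orthonormal in $L^2_0$, and let $\lambda_1\ge\lambda_2\ge\dots\ge0$. Every sequential design satisfies
\[
\sum_i\lambda_iV(\varphi_i)\ge\frac1{200c^4}\sum_i\min(i,K)\,\lambda_i.
\]
If $\sum_{i\le m}\varphi_i^2\le\Lambda m$ for all $m$, then one sequential design satisfies $V(f)\le C\Lambda\sum_i\min(i,K)\langle f,\varphi_i\rangle^2$ on the closed span of the $\varphi_i$.
\end{coro}

\begin{proof}
Take $\mathbf E$ from Theorem \ref{th:char}(a). The numbers $1-\dist(\varphi_i,E_k)^2$ lie in $[0,1]$ and sum to at most $\dim E_k$. Hence $\sum_i\lambda_i\dist(\varphi_i,E_k)^2\ge\sum_{i>40c^22^k}\lambda_i$. The lower bound follows because
\[
1+\sum_{k\le J:\ 40c^22^k<i}2^k\ \ge\ \min\Big(\frac{i}{40c^2},K\Big).
\]
For the upper bound, apply Theorem \ref{th:char}(b) with $E_k=\operatorname{span}\{\varphi_i:i\le2^k\}$.
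\end{proof}

For example, take the cosine basis for the uniform law on $[0,1]^p$, ordered by frequency. A single sequential design has $V(f)=O(K^{\max(1-2s/p,\,0)})$ on every Sobolev ellipsoid $\sum_ii^{2s/p}\langle f,\varphi_i\rangle^2\le1$. Cytrynbaum \cite{Cyt} obtains these rates offline, up to logarithms, without knowledge of the density.

\section{Algorithm Design}\label{S:5}

\subsection{Merging Blocks}

The first algorithm is a stratified block design in which neighboring strata merge each time the remaining enrollment halves. A block is \emph{unfilled} if it has fewer than $c$ members. It is \emph{located} at its first member.

\begin{algo}[Merging Blocks]\label{algo:blocks}\leavevmode

\noindent\textbf{Input:} $cK'$ items from a totally ordered set, and $M=2^m$ with $401M\le K'\le802M$.

\noindent\textbf{Step 1:} Each of the first $M$ items, the founders, opens a block.

\noindent\textbf{Step 2:} For $0\le k\le m$, cut the ordered set into $2^k$ intervals, the \emph{bins of level $k$}. Each bin contains $2^{m-k}$ founders, and each cut lies immediately before a founder.

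\noindent\textbf{Step 3:} Divide the remaining arrivals into consecutive stages $k=m,m-1,\dots,0$. Stage $k<m$ has $n_k=400c2^k$ arrivals. Stage $m$ has the rest, so $0<n_m\le802c2^m$.

\noindent\textbf{Step 4:} An item of stage $k$ joins the oldest unfilled block located in its bin of level $k$. If there is none and fewer than $K'$ blocks have been opened, it opens a new block. Otherwise it is \emph{forced} into the oldest unfilled block.

\noindent\textbf{Output:} $K'$ blocks of size $c$.
\end{algo}

\subsection{Tilted Rounds}

The second algorithm works in $K$ rounds of $c$ consecutive subjects. Given functions $h_1,\dots,h_c:\mathcal X\to[-1,1]$, a round proceeds as follows. List the subgroups in uniformly random order and take them two at a time. For a pair $(a,b)$, send the next subject, with covariate $x$, to $a$ with probability $\frac12+\frac14(h_a(x)-h_b(x))$ and to $b$ otherwise. Send the following subject to the other member of the pair. If $c$ is odd, the last subject goes to the last subgroup.

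Let $Y_{r,a}$ be the covariate that subgroup $a$ receives in round $r$, and let $\E_{r-1}$ denote expectation given the earlier rounds. If $a$ is paired with $b$, then $Y_{r,a}$ has conditional density
\[
1+\tfrac14\Big(h_a-h_b-\int(h_a-h_b)\,d\mu\Big)\le2
\]
with respect to $\mu$. Averaging over the pairing, with $\bar h=\frac1c\sum_bh_b$, gives
\begin{equation}\label{eq:drift}
\E_{r-1}f(Y_{r,a})=\gamma\langle h_a-\bar h,f\rangle\quad(f\in L^2_0),\qquad\gamma:=\frac{\lfloor c/2\rfloor}{2(c-1)}\ge\frac14.
\end{equation}

The algorithm records the sampling noise of one epoch as a function $u$ and cancels it by the tilt of the next. Tilts are bounded, so the record is frozen wherever it grows too large. The overflow is passed to the next lower level, which has more room to spare. We write $P_j(x,y)$ for the kernel of $P_j$, chosen so that $P_j(y,y)\le\delta2^j$ everywhere. Note that $P_0=0$.

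\begin{algo}[Tilted Rounds]\label{algo:tilt}\leavevmode

\noindent\textbf{Input:} $\mu$ and the projections $P_0,\dots,P_J$.

\noindent\textbf{Step 1:} Divide the rounds into consecutive epochs $k=J,\dots,0$. Epoch $k<J$ has $2^k$ rounds, and epoch $J$ has the remaining $K-2^J+1\le2^J$. Use $h_a=0$ in epoch $J$.

\noindent\textbf{Step 2:} In epoch $k\ge1$, each subgroup $a$ keeps functions $u^{(1)},\dots,u^{(k)}$, initially zero. After round $r$, set $w^{(k)}=P_k(Y_{r,a},\cdot)-\E_{r-1}P_k(Y_{r,a},\cdot)$. Then, for $j=k,\dots,1$, with $\theta_j:=2^{k-7-(k-j)/4}$, set
\[
B_j:=\{y:|u^{(j)}(y)|>\theta_j\},\qquad u^{(j)}\leftarrow u^{(j)}+(1-\one_{B_j})w^{(j)},\qquad w^{(j-1)}:=P_{j-1}(\one_{B_j}w^{(j)}).
\]

\noindent\textbf{Step 3:} At the end of epoch $k\ge1$, put $u_{k,a}=\sum_ju^{(j)}$. Use $h_a=-u_{k,a}/(\gamma2^{k-1})$ throughout epoch $k-1$.

\noindent\textbf{Output:} $c$ subgroups of size $K$.
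\end{algo}

\section*{Future Directions}

\begin{itemize}
\item \textbf{Unknown distribution}: Theorem \ref{th:upper} is distribution-free, but Theorem \ref{th:char}(b) uses $\mu$. We do not know whether this is necessary.
\item \textbf{Other enrollment models}: Our upper bounds require a known sample size and exchangeable arrivals. They do not cover early stopping or drifting populations.
\item \textbf{Constants}: We have optimized neither the numerical constants nor the dependence on $c$. The designs would need tuning before use in small trials.
\end{itemize}

\appendix

\section{Appendix: Proofs of Results in Section \ref{S:2}}\label{A:2}

\subsection{Proof of Lemma \ref{l:tree}}

We use the following fact here and in the next proof. If a uniformly random $M$-subset of $n$ ordered positions is marked, then each of the $M+1$ runs of unmarked positions has expected length $(n-M)/(M+1)$.

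(a) Traverse a minimum spanning tree depth-first. List vertices of even depth on entry and vertices of odd depth on exit. Consecutive listed vertices are at most three steps apart in the traversal, and every edge is traversed twice. Cauchy--Schwarz gives the factor $6$.

(b) Order $Z$ as in (a) and join consecutive points of $S$. Let $G_l$ be the number of edges in the stretch that contains edge $l$, where stretches end at points of $S$ or at the ends of the path. Scanning in both directions from edge $l$ gives $\E G_l\le1+2\frac{n-M}{M+1}\le\frac{2n}M$. By Cauchy--Schwarz, $T(S)\le\sum_lG_l\,d(y_l,y_{l+1})^2$, which proves the first bound.

The squared nearest-neighbor distances in $S\cup\{x\}$ sum to at most $2T(S\cup\{x\})$. By exchangeability, $\E\,d(x,S)^2\le2\,\E T(S\cup\{x\})/(M+1)$, and the second bound follows from the first.

(c) Cut the path of (a) into blocks of $c$ consecutive points, and give each subgroup one point of each block. The squared diameters of the blocks sum to at most $6cT(X)$. Transport within blocks gives $\OPT(X)\le6c^2T(X)/K$.

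For the converse, generate $X$ from an i.i.d.\ sample $Z$ of size $2N$ by pairing its points at random and keeping a random member of each pair. Join points of $Z$ at distance at most $r$, and let $\kappa(r)$ be the number of components. By Kruskal's algorithm, $T(Z)=\int_0^\infty2r(\kappa(r)-1)\,dr$.

Call a component $U$ \emph{bad} if $c$ does not divide $|U\cap X|$. Suppose $U\ne Z$. A fixed point of the smaller of $U$ and $Z\setminus U$ is paired across with probability at least $1/2$. Switching the choice in that pair changes $|U\cap X|$ by one. Hence $U$ is bad with probability at least $1/4$.

On a bad component, the measures $KX_q$ and $KX$ differ in mass by at least $1/c$, for every subgroup $q$ of any partition. So the total mass, over all $q$, that travels farther than $r$ is at least half the number of bad components. Therefore
\[
K\,\E[\OPT(X)\mid Z]\ge\int_0^\infty2r\cdot\frac12\cdot\frac{\kappa(r)-1}4\,dr=\frac{T(Z)}8.
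\]
By (b), $\E[T(X)\mid Z]\le24T(Z)$. \qed

\subsection{Proof of Lemma \ref{l:blocks}}

A forced item always finds room, since $K'$ blocks have $cK'$ places. At the end all $cK'$ items lie in at most $K'$ blocks, so there are exactly $K'$ full blocks.

A block that straddles $r$ has a member on the other side of the cut from its first member. That item was either forced or arrived in a bin that meets both sides of the cut. We count the two kinds of items separately.

\emph{Items in a bin that meets both sides.} At level $k$ there is at most one such bin, and it contains $g=2^{m-k}$ founders. The ranks of the founders form a uniformly random $M$-subset. Scanning in each direction from the cut, the bin covers at most $g+1$ runs of non-founders. It thus contains an expected fraction at most $2(g+1)/(M+1)\le4\cdot2^{-k}$ of the non-founders. Given the founders, each later arrival is uniform among the non-founders. So the expected number of items of this kind is at most $\sum_k4n_k2^{-k}\le Cc(m+1)$.

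\emph{Forced items.} Consider the \emph{uncapped} process, which opens a new block instead of forcing an item. It agrees with the algorithm until the first forced item. No item is forced in stage $0$, which has one bin. If the first forced item occurs in stage $k\ge1$, then the uncapped process has opened more than $K'$ blocks by the end of that stage. It then has more free places than the $400c(2^k-1)$ remaining arrivals. Let $\mathcal A_k$ be the event that the uncapped process has at least $2c2^k$ free places at the end of stage $k$. We claim that
\begin{equation}\label{eq:peierls}
\Prob(\mathcal A_m)=0,\qquad\Prob(\mathcal A_k)\le2^{1-2^k}.
\end{equation}
The expected number of forced items is then at most $\sum_{k<m}400c2^{k+1}2^{1-2^k}\le Cc$, which proves the lemma.

For a bin $I$ of level $j$, let $A(I)$ be its number of arrivals in stage $j$. Let $S(I)$ be the number of free places in blocks located in $I$ at the end of that stage. Call $I$ \emph{busy} if $j<m$ and no block is opened in $I$ during stage $j$. A busy bin with children $I',I''$ satisfies $S(I)=S(I')+S(I'')-A(I)$. Every other bin ends its stage with at most one unfilled block, so $S(I)<c$.

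Let $\mathcal T$ be the forest of bins of level at least $k$ that are busy, together with all their ancestors of level at least $k$. Put $s=|\mathcal T|$. Exactly $2^k+s$ bins outside $\mathcal T$ have level $k$ or a parent in $\mathcal T$. Unrolling the recursion, the number of free places at the end of stage $k$ is at most $c(2^k+s)-\sum_{I\in\mathcal T}A(I)$. Hence $\mathcal A_k$ implies
\begin{equation}\label{eq:forest}
s\ge2^k\quad\text{and}\quad\sum_{I\in\mathcal T}A(I)\le cs.
\end{equation}
For $k=m$ the forest is empty, so this is impossible. In general, a forest of size $s\ge2^k$ is specified by $2^k+2s$ binary decisions, so there are at most $8^s$ of them.

Fix one such forest. The process depends only on ranks, so we may take the items to be i.i.d.\ uniform on $[0,1]$. Write $|I|$ for the length of a bin and $j(I)$ for its level. Given the founders, the stages contribute independent binomial variables to $\sum_{\mathcal T}A(I)$. Since $1-e^{-1/c}\ge1/(2c)$,
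\[
\E\exp\Big(-\frac1c\sum_{I\in\mathcal T}A(I)\Big)\le\E\exp\Big(-200\sum_{I\in\mathcal T}2^{j(I)}|I|\Big)\le\E\exp\Big(-100\sum_{I\in\mathcal L}2^{j(I)}|I|\Big).
\]
Here $\mathcal L$ is the set of children of bins of $\mathcal T$ that are not in $\mathcal T$. These are disjoint, and there are at least $s$ of them.

Let $D_0,\dots,D_M$ be the spacings of the founders. They have the law of $e_i/\sum_le_l$ for independent standard exponentials $e_i$, and the sum is independent of these ratios. Jensen's inequality gives, for $a_i\ge0$,
\[
\E\exp\Big(-(M+1)\sum_ia_iD_i\Big)\le\E\exp\Big(-\sum_ia_ie_i\Big)=\prod_i(1+a_i)^{-1}.
\]
A bin of level $j$ contains $g=2^{m-j}$ specified spacings, and $100\cdot2^j\ge(50/g)(M+1)$. Each bin of $\mathcal L$ therefore contributes a factor of at most $(1+50/g)^{-g}\le1/51$. By Markov's inequality, \eqref{eq:forest} holds for the fixed forest with probability at most $(e/51)^s$. Since $8e/51<1/2$, summing over forests and over $s\ge2^k$ gives \eqref{eq:peierls}. \qed

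\subsection{Proof of Lemma \ref{l:relay}}

(a) Put $\nu_t=(1-t)\alpha+t\beta$. For $0<t\le1/2$,
\[
\nu_t-t(\alpha+\sigma)=(1-2t)\alpha+t(\beta-\sigma)=\nu_{2t}-t(\beta+\sigma),
\]
and this measure is nonnegative. Leaving it in place gives $\Cost(\nu_t,\nu_{2t})\le t\,\Cost(\alpha+\sigma,\beta+\sigma)$. Apply the triangle inequality for $\sqrt\Cost$ along $t=2^{-j}$, $j\ge1$. The claim follows since $\nu_t\to\alpha$ as $t\to0$ and $(\sum_{j\ge1}2^{-j/2})^2<6$.

(b) Couple the two measures monotonically in the index. The mass that crosses the edge $(l,l+1)$ is $|F_l|$. Let $A_l$ and $B_l$ be the cumulative masses of $\alpha+\sigma$ and $\beta+\sigma$. If mass moves from $i$ to $j$ with $i\le l<j$, then $A_i>B_{j-1}$. Every index carries mass at least $1/c$ in both measures, so
\[
F_l=A_l-B_l\ge A_i-B_{j-1}+\frac{j-i-1}c>\frac{j-i-1}c.
\]
Thus $j-i\le1+c|F_l|\le2c|F_l|$, and the same bound holds for leftward moves. By Cauchy--Schwarz, $d(y_i,y_j)^2\le\sum_{l=i}^{j-1}2c|F_l|\,d(y_l,y_{l+1})^2$. Integrating over the coupling completes the proof. \qed

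\subsection{Proof of Theorem \ref{th:lower}}

Uniform spacings give $\E T(X)\le2/N$, so the offline bound follows from Lemma \ref{l:tree}(c).

Let $F$ and $F_1$ be the distribution functions of $X$ and $X_{q_1}$, and let $\Delta=F_1-F$. Then $K^2\E\Delta(s)^2=V(\one_{[0,s]})$. With $\varphi_i(x)=\sqrt2\cos(\pi ix)$,
\[
\one_{[0,s]}-s=\sum_{i\ge1}\frac{\sqrt2\sin(\pi is)}{\pi i}\,\varphi_i.
\]
The form $V$ is continuous on $L^2(\mu)$. Orthogonality of the sines and Corollary \ref{co:spectral} give
\begin{equation}\label{eq:logK}
\int_0^1V(\one_{[0,s]})\,ds=\sum_i\frac{V(\varphi_i)}{\pi^2i^2}\ge\frac{\log K}{200\pi^2c^4}.
\end{equation}

It remains to pass to $\W_2$. For $y<y'$ we have $(y'-y)^2=2\iint\one\{y\le s<t<y'\}\,ds\,dt$. Integrating over an optimal coupling yields
\[
\W_2^2(X_{q_1},X)\ge2\iint_{s<t}\Big[(F_1(s)-F(t))_++(F(s)-F_1(t))_+\Big]\,ds\,dt.
\]
Let $G(s)=\sup_{h\ge0}\big(F(s+h)-F(s)-2h\big)$. The increments of $F_1$ are at most $c$ times those of $F$. At $t=s+h$ the integrand is therefore at least $(|\Delta(s)|-cG(s)-2ch)_+$. Integrating over $h>0$,
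\[
\W_2^2(X_{q_1},X)\ge\frac1{2c}\int_0^1\big(|\Delta|-cG\big)_+^2\,ds\ge\frac1{4c}\int_0^1\Delta^2\,ds-\frac c2\int_0^1G^2\,ds.
\]
If $NG(s)>u$, then for some integer $i\ge1$ the interval $(s,s+i/N]$ contains more than $2(i-1)+u$ points. By a Chernoff bound, this has probability at most $\sum_{i\ge1}e^{(e-1)i-2(i-1)-u}\le Ce^{-u}$. Hence $\E G(s)^2\le C/N^2$. By symmetry between the subgroups and \eqref{eq:logK},
\[
\E H(Q)=c\,\E\W_2^2(X_{q_1},X)\ge\frac1{K^2}\Big(\frac{\log K}{800\pi^2c^4}-C\Big).
\]
This proves the theorem. For complete randomization, $V(f)=K(1-1/c)\|f\|^2$ on $L^2_0$, and the same argument bounds $\E H$ below by a multiple of $1/K$ for large $K$. \qed

\section{Appendix: Proofs of Results in Section \ref{S:3}}\label{A:3}

\subsection{Proof of Lemma \ref{l:smoother}}

Let $\mathcal F_t$ be generated by the seed and $X_1,\dots,X_t$. Write $\zeta_t=z_t(X_t)$, where the random function $z_t$ is $\mathcal F_{t-1}$-measurable and $1/c\le|z_t|\le1$. For $s>t$ define
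\[
b_{t,s}(y):=\E[z_s(y)\mid\mathcal F_t]-\E[z_s(y)\mid\mathcal F_{t-1}],\qquad b_t:=\sum_{s>t}b_{t,s}.
\]
Thus $b_t$ is the change that subject $t$ causes in the expected future assignments. Since $X_s$ is independent of $\mathcal F_{s-1}$, the Doob martingale of $\sum_s\zeta_sf(X_s)$ has increments
\[
M_t=\zeta_tf(X_t)-\langle z_t,f\rangle+\langle b_t,f\rangle,\qquad\sum_t\E M_t^2\le V(f).
\]
Define the bounded kernel $R_t(x,y):=\E[(z_t(y)-b_t(y))/\zeta_t\mid X_t=x]$. Then $\E[M_t/\zeta_t\mid X_t]=(f-R_tf)(X_t)$, so $\|f-R_tf\|^2\le c^2\E M_t^2$.

Let $I_k=\{t:2^k\le N-t+1<2^{k+1}\}$. For $k\le J$ these are disjoint subsets of $[N]$, and $|I_k|=2^k$. Put $A_k=2^{-k}\sum_{t\in I_k}R_t$. The first inequality of the lemma follows by convexity.

For fixed $s$ and $y$, the $b_{t,s}(y)$ are martingale increments of a variable bounded by one, so $\sum_t\E b_{t,s}(y)^2\le1$. Fewer than $2^{k+1}$ values of $s$ occur for $t\in I_k$. Cauchy--Schwarz gives $\sum_{t\in I_k}\E b_t(y)^2\le4^{k+1}$, and hence
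\[
\int A_k(x,y)^2\,d\mu(x)\le\frac{2c^2}{2^k}\sum_{t\in I_k}\big(1+\E b_t(y)^2\big)\le10c^22^k.
\]

The subgroups have equal sizes, so $\zeta_N$ is determined by $\mathcal F_{N-1}$. For $f\in L^2_0$ this gives $M_N=\zeta_Nf(X_N)$, and so $\|f\|^2\le c^2V(f)$.

Finally, let $Z=\sum_{s>t}\zeta_sf(X_s)$ with $t\in I_k$. Then $\langle b_t,f\rangle=\E[Z\mid\mathcal F_t]-\E[Z\mid\mathcal F_{t-1}]$, and the second term is independent of $X_t$. If the accidental bias is at most $\Gamma$, then for almost every $x$,
\[
|R_tf(x)|\le c\Big(\|f\|+\E\big[|Z|\,\big|\,X_t=x\big]+\E|Z|\Big)\le c\big(1+\sqrt{8\Gamma2^k}\big)\|f\|.
\]
Averaging over $t\in I_k$ gives the last claim. \qed

\subsection{Proof of Lemma \ref{l:tilt}}

Fix a subgroup $a$ and write $\Xi_r(f)=f(Y_{r,a})-\E_{r-1}f(Y_{r,a})$. Call an object \emph{predictable} if it is determined by the rounds before $r$. As long as the tilts lie in $[-1,1]$, the density of $Y_{r,a}$ is at most $2$. For predictable $g$, the variable $\Xi_r(g)$ is then a martingale difference with conditional variance at most $2\|g\|^2$.

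\emph{Step 1: the algorithm is a martingale transform.} Consider round $r$ in epoch $k$. The frozen sets $B_j$ are predictable, and so are the operators
\[
G_k:=P_k,\qquad G_{j-1}:=G_j\one_{B_j}P_{j-1},\qquad S_r:=\sum_{j=1}^kG_j(1-\one_{B_j}).
\]
All of them take values in the range of $P_k$, and each $G_j$ is a contraction. By downward induction, $\langle w^{(j)},f\rangle=\Xi_r(G_jf)$. Therefore
\begin{equation}\label{eq:transform}
\langle u_{k,a},f\rangle=\sum_{r\text{ in epoch }k}\Xi_r(S_rf),
\end{equation}
where $u_{0,a}=0$ and $S_r=0$ in epoch $0$. We have
\[
G_j-G_{j-1}=G_j(1-\one_{B_j})+G_j\one_{B_j}(I-P_{j-1}).
\]
Summing over $j$ and using $G_0=0$ gives
\begin{equation}\label{eq:telescope}
I-S_r=(I-P_k)+\sum_{j=1}^kG_j\one_{B_j}(I-P_{j-1}).
\end{equation}

\emph{Step 2: the tilts are bounded.} Put $s_j=2^{(k+j)/2}$, so that $\theta_j=2^{(k-j)/4}s_j/128$. For fixed $y$ we have $w^{(j)}(y)=\Xi_r(g)$ with $g=G_jP_j(\cdot,y)$. The leverage bounds at levels $j$ and $k$ give
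\[
\|g\|^2\le\delta2^j,\qquad\|g\|_\infty\le\sqrt{\delta2^k}\,\|g\|\le\delta s_j.
\]
So the increments of $u^{(j)}(y)$ are at most $2\delta s_j\le\theta_j/2$ in absolute value. This process stops once its absolute value exceeds $\theta_j$. Hence $|u_{k,a}|\le\sum_j2\theta_j\le2^{k-3}$, and $|h_a|\le1$ in the next epoch because $\gamma\ge1/4$.

\emph{Step 3: freezing is rare.} For use in Step 5, we work conditionally on one covariate $X_i$, belonging to round $r_0$. The increments of $u^{(j)}(y)$ in rounds $r\ne r_0$ are still martingale differences, and their conditional variances sum to at most $2\delta s_j^2$. If $y$ is ever frozen at level $j$, then some partial sum of these increments has absolute value at least $\theta_j/2$. By \eqref{eq:freedman} with $\delta=2^{-24}$,
\[
\Prob(y\in B_j\mid X_i)\le2\exp\big(-32\cdot2^{(k-j)/4}\big)\le16^{-(k-j+1)}.
\]
By Fubini's theorem, $\E[\|\one_{B_j}(I-P_{j-1})f\|^2\mid X_i]\le16^{-(k-j+1)}\|f-P_{j-1}f\|^2$ for every deterministic $f$. Minkowski's inequality in \eqref{eq:telescope} gives
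\begin{equation}\label{eq:residual}
\E\big[\|f-S_rf\|^2\,\big|\,X_i\big]^{1/2}\le\sum_{j=0}^k4^{j-k}\|f-P_jf\|.
\end{equation}
In particular, $\E[\|S_rf\|^2\mid X_i]\le9\|f\|^2$. Both bounds also hold unconditionally.

\emph{Step 4: the variance.} Let $f\in L^2_0$, and let $h_{r,a}$ be the tilt used in round $r$. By the choice of the tilts and \eqref{eq:transform},
\[
Z_a:=\sum_r\big(\Xi_r(f)+\gamma\langle h_{r,a},f\rangle\big)=\sum_r\Xi_r(f-S_rf).
\]
By \eqref{eq:drift}, $\sum_t\zeta_tf(X_t)=Z_1-\frac1c\sum_aZ_a$. The $Z_a$ are exchangeable, so $V(f)\le\E Z_1^2$. Orthogonality of martingale differences, \eqref{eq:residual} and Cauchy--Schwarz give
\[
\E Z_1^2\le\sum_{k=0}^J2\cdot2^k\cdot\frac43\sum_{j=0}^k4^{j-k}\|f-P_jf\|^2\le\frac{16}3\sum_{j=0}^J2^j\|f-P_jf\|^2.
\]

\emph{Step 5: the accidental bias.} Fix $i$, a set $S\not\ni i$ and $g\in L^2(\mu)$, and condition on $X_i$. Let $\xi_r$ be the sum of $\zeta_tg(X_t)$ over the subjects of $S$ in round $r$. Then $\sum_r\E\xi_r^2\le c|S|\|g\|^2$. This bounds the second moments of both $\xi_{r_0}$ and $\sum_{r\ne r_0}(\xi_r-\E_{r-1}\xi_r)$.

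It remains to bound the predictable part. For a subject $t$ in a round $r\ne r_0$, the assignment rule gives
\[
\E_{r-1}[\zeta_tg(X_t)]=\frac{\langle h_1-\bar h,g_t\rangle}{2(c-1)}.
\]
Here $g_t=g$ for the first subject of a pair, $g_t$ is the constant $-\int g\,d\mu$ for the second, and $g_t=0$ for an unpaired subject. Let $m_k\le c2^k$ be the number of subjects of $S$ in epoch $k-1$. Summing over these subjects,
\[
\sum_{r\ne r_0}\E_{r-1}\xi_r=\sum_{k\ge1}\Big\langle u_{k,1}-\frac1c\sum_au_{k,a},\ g^{(k)}\Big\rangle
\]
for deterministic functions $g^{(k)}$ with $\|g^{(k)}\|\le4\cdot2^{-k}m_k\|g\|$.

For each subgroup $a$, expand $\sum_k\langle u_{k,a},g^{(k)}\rangle$ by \eqref{eq:transform}. The terms with $r\ne r_0$ are orthogonal, and each term in epoch $k$ has second moment at most $18\|g^{(k)}\|^2$. If $r_0$ lies in epoch $k$, its term is bounded in absolute value by
\[
2\|S_{r_0}g^{(k)}\|_\infty\le2\cdot2^{k/2}\|S_{r_0}g^{(k)}\|,
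\]
so its second moment is at most $36\cdot2^k\|g^{(k)}\|^2$. The predictable part therefore has second moment at most
\[
C\sum_k2^k\|g^{(k)}\|^2\le C\sum_k2^{-k}m_k^2\|g\|^2\le Cc\,|S|\,\|g\|^2.
\]
Adding the three parts shows that the accidental bias is at most $C_0c$. \qed

\end{document}
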